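# The Limits of Extended Markets: An M♮-Concave Preference That No Matroid Market Reproduces

Claude

*Autonomous unpublished manuscript*

**Abstract**

In matching under constraints, a complicated preference is often implemented in an *extended market*: contracts are split into seats, and seats are allocated by a priority order subject to a matroid. We ask whether every M♮-concave preference can be implemented in this way. We allow any finite number of seats and auxiliary doctors, and require only that deferred acceptance hire the right doctors from every applicant pool. We show that (i) this is possible for every matroid-based valuation with unique choices, and for all three sufficient conditions of Kojima, Tamura, and Yokoo (2018); (ii) it is impossible for an explicit M♮-concave hospital with four positions and 55 applicants; and (iii) even extended markets with arbitrary M♮-concave preferences fail to implement a five-applicant choice function satisfying substitutability and the law of aggregate demand. Result (ii) strengthens the known refutation of the matroid-based valuation conjecture from payoffs to choices.

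*JEL Classification:* C78, D47

*Keywords:* matching with contracts, extended markets, M♮-concavity, matroids, deferred acceptance.

## 1 Introduction

Kojima, Tamura, and Yokoo (2018), henceforth KTY, show that the generalized Deferred Acceptance (DA) mechanism is stable and strategyproof for doctors when the hospitals' preference is M♮-concave. They give three sufficient conditions for M♮-concavity. The simplest, their Condition 1, asks for a matroid constraint and a sum of contract values.

Several of their applications reach this condition indirectly. For soft diversity bounds, cadet-branch matching, and regionally prioritized doctors, they split a contract into several kinds of seats, which its doctor tries in a fixed order. Condition 1 then holds in the resulting *extended market*. It is natural to ask whether this device always works. If it did, a designer would never need more than a matroid and a priority order.

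We give the designer considerable freedom. She may use any matroid, split contracts into any finite number of seats, and add auxiliary doctors who always participate. She need not reproduce the original payoffs. She only has to ensure that DA hires the right doctors.

This freedom is enough to absorb all three conditions of KTY, as well as the matroid-based valuations with unique choices (Propositions 1 and 2). Our main result is that it is not enough for M♮-concavity. We construct an M♮-concave hospital with four positions whose choices no such market reproduces (Theorem 1). We also construct a choice function on five contracts that satisfies substitutability and the law of aggregate demand, but that no extended market with an M♮-concave preference reproduces (Theorem 2). Thus matroid priorities, M♮-concavity, and the conditions of Hatfield and Milgrom (2005) remain distinct when markets can be extended.

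The difficulty is that an extended market can be arbitrarily large. We deal with this by studying its hospital-optimal stable matchings. When two applicants compete for one position, merging their separate outcomes causes exactly one new rejection. The geometry of our example forces many such rejections to involve the same two contracts, and then forces each of these to have higher priority than the other.

Section 2 presents the model, and Section 3 gives the positive results. Section 4 develops our main tool. Sections 5 and 6 prove the two impossibility theorems, and Section 7 concludes. Supporting proofs are in the appendix.

### Related literature

The closest work concerns the cardinal version of our question. Hatfield and Milgrom (2005) introduced endowed assignment valuations. Ostrovsky and Paes Leme (2015) showed that these do not exhaust the gross substitutes valuations, and conjectured that matroid-based valuations do. Tran (2021) refuted a restricted version. Husić, Loho, Smith, and Végh (2022) refuted the full conjecture with valuated matroids of rank four derived from sparse paving matroids.

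These results rule out reproducing a payoff function. They do not settle our question, because many payoff functions share a choice function, and the lists and priorities of an extended market need not come from any system of transfers. Conversely, Theorem 1 implies that the conjecture is false (Corollary 1). Our use of hospital-optimal matchings has a counterpart in the largest "extension sets" of Husić et al.

Reductions between matching models appear in Echenique (2012) and Kominers and Sönmez (2016). Fleiner (2001) introduced stable matching with ordered matroids, and Kawase and Yamaguchi (2019) represent every antimatroid by stable matchings. Yokoi (2019) and Yokote, Hafalir, Kojima, and Yenmez (2023) study direct representations of choice functions. In particular, Yokoi shows that substitutable choice functions need not come from valuated matroids. Theorem 2 excludes indirect representations as well.

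Our tools include the fixed-point approach of Fleiner (2003) and Hatfield and Milgrom (2005), together with their counting argument for the rural hospitals theorem. Viewing a market as a network with feedback goes back to Subramanian (1994) and Feder (1995).

## 2 Model

Let $X$ be a finite set of contracts. Each belongs to a different doctor, with whom we identify it. A **choice function** assigns a set $C(S)\subseteq S$ to each $S\subseteq X$. It satisfies **substitutability** if $S\setminus C(S)$ is increasing in $S$, and the **law of aggregate demand** if $|C(S)|$ is increasing in $S$. We write $Y+x$ and $Y-x$ for adding and removing an element. Adding or removing $\emptyset$ changes nothing.

A **payoff function** on a finite set $E$ is a map $f:2^E\to\mathbb R\cup\{-\infty\}$ with $f(\emptyset)=0$. It is **unique-selecting** if it has a unique maximizer $Ch_f(Y)$ among the subsets of each $Y\subseteq E$.

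**Definition 1** (M♮-concavity). A function $f$ is **M♮-concave** if, for all $Y,Z$ and $y\in Y\setminus Z$, some $z\in(Z\setminus Y)\cup\{\emptyset\}$ satisfies
$$f(Y)+f(Z)\le f(Y-y+z)+f(Z-z+y).$$

If $f$ is M♮-concave and unique-selecting, then for $x\notin Y$ the set $Ch_f(Y+x)$ is either $Ch_f(Y)$, or $Ch_f(Y)-y+x$ for some $y\in Ch_f(Y)\cup\{\emptyset\}$. Hence $Ch_f$ satisfies substitutability and the law of aggregate demand (KTY, Proposition 1 and Corollary 1).

**Definition 2** (extended market). An **extended market** for $X$ consists of:

1. a finite set $A$ of auxiliary doctors, disjoint from $X$;
2. a finite ordered list of contracts for each doctor in $X\cup A$, the lists being disjoint;
3. a unique-selecting M♮-concave payoff function $f$ on the set $E$ of all listed contracts.

It is a **matroid market** if $f$ satisfies Condition 1 of KTY: there are a matroid on $E$ and distinct positive values $v(e)$ such that $f(Y)=\sum_{e\in Y}v(e)$ for independent $Y$, and $f(Y)=-\infty$ otherwise.

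In a matroid market, $Ch_f$ is the greedy rule. An offered contract is rejected exactly when it is spanned by offered contracts of higher value.

We use the cumulative form of DA. The hospitals hold their choice from all offers made so far, and a doctor with no held offer proposes the next contract on her list, if there is one. By substitutability, the final set of offers is the least set closed under this rule. It therefore does not depend on the order of proposals.

**Definition 3** (representation). An extended market **represents** $C$ if, for every $S\subseteq X$, running DA with the doctors $S\cup A$ matches exactly the members $C(S)$ of $S$.

## 3 What matroid markets can represent

We first identify a large class of preferences for which the device works. It is the independent-set version of the R-minor valuated matroids of Husić et al. (2022).

**Definition 4** (matroid-induced function). A payoff function $g$ on $X$ is **matroid-induced** if there are a finite set $B$ disjoint from $X$, disjoint finite sets $(E_i)_{i\in X\cup B}$, and a matroid with real weights on their union, such that the following holds. Up to an additive constant, $g(Y)$ is the maximum weight of an independent set consisting of one element of $E_i$ for each $i\in Y\cup B$. The value is $-\infty$ if there is no such set.

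The **matroid-based valuations** are generated from weighted matroid rank functions by two operations. *Endowment* sends $g$ to $Y\mapsto g(Y\cup J)-g(J)$ on the complement of $J$. *Merging* sends $g_1,g_2$ to $Y\mapsto\max_{Z\subseteq Y}\{g_1(Z)+g_2(Y\setminus Z)\}$.

**Proposition 1.** *Every matroid-based valuation is matroid-induced. So is every payoff function satisfying Condition 1, 2, or 3 of KTY.*

**Proposition 2.** *Let $g$ be matroid-induced and unique-selecting. Then a matroid market represents $Ch_g$. Moreover, any choice function represented by an extended market with payoff function $g$ is represented by a matroid market.*

Thus Conditions 2 and 3 add no expressive power once seats and auxiliary doctors are available.

## 4 Settled sets

Fix an extended market. Append an **exit** $\bot_i$ to the list of each doctor $i$. The first entry of her list is her **start**, and $e^+$ denotes the entry following a contract $e$. A **place** is a contract, an exit, or one of the numbers $1,\dots,|E|$. The numbers will count filled positions.

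For a set $W$ of places, let $\mathrm{In}(W)$ be the set of starts in $W$, and let $\mathrm{Out}(W)=W\setminus E$. Define
$$\Gamma(W)=\mathrm{In}(W)\ \cup\ \{e^+:e\in(W\cap E)\setminus Ch_f(W\cap E)\}\ \cup\ \{1,\dots,|Ch_f(W\cap E)|\}.$$
Substitutability and the law of aggregate demand make $\Gamma$ increasing. The three sets on the right are disjoint, and the last two have $|W\cap E|$ elements together. Hence
$$|\Gamma(W)|-|W|=|\mathrm{In}(W)|-|\mathrm{Out}(W)|.\tag{1}$$

We say $W$ is **settled for $S\subseteq X$** if $\Gamma(W)=W$ and $\mathrm{In}(W)$ is the set of starts of $S\cup A$.

**Lemma 1.** *For each $S\subseteq X$ there is a greatest settled set $T(S)$, and it is increasing in $S$. Moreover:*

1. *$|\mathrm{Out}(T(S))|=|S|+|A|$. The exits in $T(S)$ are those of the participants left unmatched by DA on $S\cup A$.*
2. *If $\mathrm{Out}(T(S))\cap\mathrm{Out}(T(S'))=\mathrm{Out}(T(S\cap S'))$, then $T(S)\cap T(S')=T(S\cap S')$.*

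*Proof.* In the definition of $\Gamma$, replace $\mathrm{In}(W)$ by the starts of $S\cup A$. The resulting map is increasing in both $W$ and $S$, and its fixed points are the settled sets for $S$. By Tarski's theorem it has least and greatest fixed points, both increasing in $S$.

Iteration from the empty set is DA, so the least fixed point contains precisely the exits of the unmatched participants. By (1), the Out-sets of both fixed points have $|S|+|A|$ elements. One contains the other, so they coincide. This proves part 1.

For part 2, put $W=T(S)\cap T(S')$. Monotonicity gives $\Gamma(W)\subseteq W$, and the hypothesis and (1) give equality. Thus $W$ is settled for $S\cap S'$, so $W\subseteq T(S\cap S')$. The reverse inclusion holds because $T$ is increasing. □

The set $T(S)$ records how far the doctors have moved down their lists at the hospital-optimal stable matching.

If $U$ is a union of settled sets, then $\Gamma(U)\supseteq U$. We call $\Gamma(U)\setminus U$ the **overflow** of $U$. Equation (1) determines its size, however large the market is.

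## 5 An M♮-concave preference beyond matroid markets

### 5.1 Contracts

There are four **incumbents** $O=\{o_0,o_1,o_2,o_3\}$. Every other doctor is a **candidate**, who is either senior or junior and has a location in $\mathbb Q(t)^3$. We use the same symbol for a candidate and her location. Distinct candidates are allowed to share a location. The degree of a rational function is the degree of its numerator minus that of its denominator, and $\deg0=-\infty$.

A **line of type $k$** is a set of at least two candidates, at most two of them senior, whose locations are distinct and collinear, and whose direction vector has its $k$-th coordinate of strictly largest degree.

**Two quadrilaterals.** For $a=1,2,3,4$, let
$$\pi_a(s)=\bigl(t^3s,\ t^2a(s-a),\ t\,h_a(s)\bigr),\qquad h_1=h_2=0,\quad h_3(s)=h_4(s)=s-5.$$
Place one senior candidate at each of the four **corners**
$$\pi_1(3)=\pi_2(3),\quad \pi_2(5)=\pi_3(5),\quad \pi_3(7)=\pi_4(7),\quad \pi_4(5)=\pi_1(5).$$
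Place junior candidates at $\pi_a(0)$ for each $a$, and at $\pi_1(4),\pi_3(4),\pi_2(6),\pi_4(6)$.

The **side** $S_a$ consists of the two corners and two juniors listed with index $a$. It is a line of type 1. Adjacent sides share one corner. The opposite sides $S_1,S_3$ are disjoint, as are $S_2,S_4$.

We **mark** eight pairs of juniors:

- the six pairs $\{\pi_a(0),\pi_b(0)\}$, which have type 2;
- the pairs $\{\pi_1(4),\pi_3(4)\}$ and $\{\pi_2(6),\pi_4(6)\}$, whose differences are $\pm(0,0,t)$ and which have type 3.

Thus any two sides are joined by a marked pair of type 2. Opposite sides are also joined by one of type 3.

Add a second copy of these twelve candidates, with the last two coordinates interchanged. In this copy the roles of types 2 and 3 are reversed.

**Links.** Let $\mathbf e_k$ be the $k$-th unit vector. Add juniors
$$r=(t^4,0,0),\qquad r_2=r+\mathbf e_2,\qquad r_3=r+\mathbf e_3.$$
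Order each of the sixteen marked pairs as $(p,q)$. If its type is $k$, let $\lambda$ be the $k$-th coordinate of $q-p$. Its degree is positive, so $\lambda\ne0,1$. Put
$$r'=r+\frac{q-p}{\lambda},\qquad c=\frac{p-\lambda r}{1-\lambda}=\frac{q-\lambda r'}{1-\lambda}.$$
Add a senior at $c$. Add a junior at $r'$ unless $r'=r_k$, in which case use $r_k$.

Then $\{c,p,r\}$ and $\{c,q,r'\}$ are lines of type 1, and $\{r,r'\}$ has type $k$. If $r'\ne r_k$, the two differ only in coordinate $5-k$, so $\{r',r_k\}$ has type $5-k$.

Eight of the marked pairs need a new junior. The set $X$ therefore has $4+24+3+16+8=55$ members.

### 5.2 Preference

Assign the column $(1,p)$ to each candidate $p$, and the four unit columns, in order, to $o_0,\dots,o_3$. Let $g(Y)$ be the largest degree of a $|Y|\times|Y|$ minor of the columns $Y$. Thus $g(\emptyset)=0$, and $g(Y)=-\infty$ if the columns are dependent.

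Give grade 1 to $o_0$, grade 2 to the other incumbents, grade 3 to juniors, and grade 4 to seniors. Number the contracts $x_1,\dots,x_{55}$ and set
$$f^*(Y)=g(Y)+\sum_{x_j\in Y}\bigl(L\cdot\mathrm{grade}(x_j)+2^{-j}\bigr),\tag{2}$$
where $L$ is a sufficiently large integer. This hospital hires at most four doctors.

For a set $S$ of candidates, let $R(S)$ be the set rejected from $S\cup O$.

**Lemma 2.** *The function $f^*$ is M♮-concave and unique-selecting. Its choice function satisfies:*

1. *$R(\emptyset)=\emptyset$, and $R(\{p\})=\{o_0\}$ for each candidate $p$.*
2. *If $S$ is a line of type $k$, then $R(S)$ consists of $o_0$, $o_k$, and $|S|-2$ junior members of $S$.*

### 5.3 Impossibility

**Theorem 1.** *No matroid market represents $Ch_{f^*}$. More generally, no matroid market represents a choice function on $X$ with properties 1 and 2 of Lemma 2.*

*Proof.* Suppose one does. Write $T_S=T(S\cup O)$, and abbreviate $T_{\{p\}}$ to $T_p$. If $S$ is a singleton or a line, then $|R(S)|=|S|$. Lemma 1 therefore gives the disjoint union
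$$\mathrm{Out}(T_S)=\mathrm{Out}(T_\emptyset)\cup\{\bot_x:x\in R(S)\}.\tag{3}$$
By (1), for any nonempty family $\mathcal S$ of singletons and lines, the overflow of $\bigcup_{S\in\mathcal S}T_S$ has size
$$\Bigl|\bigcup_{S\in\mathcal S}S\Bigr|-\Bigl|\bigcup_{S\in\mathcal S}R(S)\Bigr|.\tag{4}$$

In particular, for a line $\{p,q\}$, the overflow of $T_p\cup T_q$ is a single place $u(p,q)$. By monotonicity, it belongs to $T_{\{p,q\}}$.

Let $S$ be a line containing $p$ whose type differs from that of $\{p,q\}$. Then $S\cap\{p,q\}=\{p\}$ and $R(S)\cap R(\{p,q\})=\{o_0\}$. By (3) and Lemma 1, $T_S\cap T_{\{p,q\}}=T_p$. Hence
$$u(p,q)\notin T_S.\tag{5}$$
The same holds with $p$ and $q$ interchanged.

**Step 1: Marked pairs of the same type have the same overflow.** Put $u_k=u(r,r_k)$ for $k=2,3$. Consider a marked pair $(p,q)$ of type $k$, with its candidates $c$ and $r'$.

The lines $\{c,p,r\}$ and $\{c,q,r'\}$ have five members in total. Their rejected sets together consist of $o_0$, $o_1$, and two distinct juniors. By (4), the overflow of $T_{\{c,p,r\}}\cup T_{\{c,q,r'\}}$ is a single place. By monotonicity and (5), it contains both $u(p,q)$ and $u(r,r')$. Thus $u(p,q)=u(r,r')$.

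If $r'\ne r_k$, the overflow of $T_r\cup T_{\{r',r_k\}}$ has size $3-2=1$. For the same reason it contains both $u(r,r')$ and $u_k$. In either case, $u(p,q)=u_k$.

By (5), $u_2\notin T_{\{r,r_3\}}$, so $u_2\ne u_3$. Neither place is a start, since overflows contain no starts. Neither is a number, since by (3) all numbers in $T_{\{r,r_k\}}$ already belong to $T_r$. Hence $u_2=e_2^+$ and $u_3=e_3^+$ for distinct contracts $e_2,e_3$ of the extended market.

Suppose $v(e_2)>v(e_3)$. We derive a contradiction from the first quadrilateral. If $v(e_3)>v(e_2)$, the same argument applies to the second, with 2 and 3 interchanged.

**Step 2: The places common to three sides cause the rejection of $e_2$.** Put $W_a=T_{S_a}$. Every side meets marked pairs of both types. By Step 1 and (5), no $W_a$ contains $u_2$ or $u_3$.

By (4), the overflow of a nonempty union of sets $W_a$ has size equal to the number of corners covered, minus two. The marked pairs identify its elements. It is empty for one side, is $\{u_2\}$ for two adjacent sides, and is $\{u_2,u_3\}$ whenever two opposite sides are included.

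Let $\mathcal L$ be the lattice generated by $W_1,\dots,W_4$ under union and intersection. Every member of $\mathcal L$ is an intersection of such unions. Since $\Gamma$ is increasing,
$$\Gamma(W)\subseteq W\cup\{u_2,u_3\}\qquad(W\in\mathcal L).\tag{6}$$

Let $H=\{e\in E:v(e)\ge v(e_2)\}$ and $H^+=\{e^+:e\in H\}$. Define
$$\varphi(W)=|\Gamma(W)\cap H^+|-|W\cap H^+|.$$
Under the greedy rule, the first term equals $|W\cap H|-\mathrm{rank}(W\cap H)$. Matroid rank is submodular, so $\varphi$ is supermodular.

Because $u_3\notin H^+$, (6) gives $\varphi\le1$ on $\mathcal L$, with equality only if $u_2\in\Gamma(W)$. If $W,W'\in\mathcal L$ both have value 1, then
$$\varphi(W\cap W')\ge\varphi(W)+\varphi(W')-\varphi(W\cup W')\ge1.$$
Moreover, $\varphi(W_a\cup W_b)=1$ for all $a\ne b$. Consequently $u_2\in\Gamma(Y)$, where
$$Y=\bigcap_{a<b}(W_a\cup W_b)$$
is the set of places lying in at least three of the four sets $W_a$.

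**Step 3: Counting.** No candidate belongs to three sides. Hence
$$\mathrm{In}(Y)=\mathrm{In}(T_\emptyset),\qquad \mathrm{Out}(Y)=\mathrm{Out}(T_\emptyset)\cup\{\bot_{o_0},\bot_{o_1}\}.$$
By (1), $|\Gamma(Y)|=|Y|-2$. Since $u_2\in\Gamma(Y)\setminus Y$, there are three distinct places in $Y\setminus\Gamma(Y)$. Each is missing from at most one of the four sets $W_a$, so some $W_a$ contains all three.

Put $Y'=Y\cap W_a$. It has the same In- and Out-sets as $Y$, so $|\Gamma(Y')|=|Y'|-2$. On the other hand, monotonicity and (6) give
$$\Gamma(Y')\subseteq\Gamma(Y)\cap W_a\subseteq Y',$$
and the middle set omits our three places. Thus $|\Gamma(Y')|\le|Y'|-3$, a contradiction. □

By Propositions 1 and 2, the theorem also excludes extended markets that satisfy Condition 2 or 3. It has the following cardinal consequence.

**Corollary 1.** *The valuation $F(S)=\max_{Y\subseteq S}f^*(Y)$ satisfies gross substitutes but is not matroid-based.*

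*Proof.* The function $F$ is the convolution of $f^*$ with the zero function, restricted to sets. Convolution and this restriction preserve M♮-concavity (Murota, 2003, Section 6.4), which is equivalent to gross substitutes (Fujishige and Yang, 2003).

Suppose $F$ were matroid-based. By Proposition 1 it would be matroid-induced, and so would $F(Y)-\eta|Y|$. For small $\eta>0$, the latter is unique-selecting with choice function $Ch_{f^*}$. This contradicts Proposition 2 and Theorem 1. □

## 6 A substitutable choice function beyond M♮-concave markets

We now allow any M♮-concave preference in the extended market.

**Example 1.** Let $X=\{0,1,2,3,4\}$. The hospital hires every applicant among $1,2,3,4$. It hires doctor 0 when she applies, unless two consecutive members of $\{1,2,3,4\}$ also apply.

Additional applicants never reverse a rejection, and at most one doctor is rejected. Hence this choice function satisfies substitutability and the law of aggregate demand. The underlying path is one of Seymour's (1976) obstructions to being a matroid port.

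**Theorem 2.** *No extended market represents the choice function of Example 1.*

The proof replaces the priority order by a numerical potential. Call two sets of places $W,W'$ **tight** if $\Gamma(W)\cap\Gamma(W')=\Gamma(W\cap W')$. By (1) and monotonicity, this is equivalent to $\Gamma(W)\cup\Gamma(W')=\Gamma(W\cup W')$.

**Lemma 3.** *Every extended market has a real function $\Phi$ on sets of places such that*
$$\Phi(W)+\Phi(W')\ge\Phi(W\cup W')+\Phi(W\cap W'),$$
*with equality if and only if $W,W'$ are tight.*

*Proof of Theorem 2.* Suppose a representation exists. For distinct $i,j\in\{1,2,3,4\}$, write
$$T_i=T(\{0,i\}),\qquad T_{ij}=T(\{0,i,j\}),\qquad U_{ij}=T_i\cup T_j.$$
By Lemma 1, $\mathrm{Out}(T_{ij})$ is $\mathrm{Out}(T_i)$ plus one place. That place is $\bot_0$ exactly when $i,j$ are consecutive. It follows that the four sets $\mathrm{Out}(T_i)$ coincide. By (1), each $U_{ij}$ has nonempty overflow.

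If exactly one of the pairs $ij,ik$ is consecutive, Lemma 1 gives $T_{ij}\cap T_{ik}=T_i$. Since $T_i\subseteq U_{ij}\subseteq\Gamma(U_{ij})\subseteq T_{ij}$, we then have
$$U_{ij}\cap U_{ik}=\Gamma(U_{ij})\cap\Gamma(U_{ik})=T_i.\tag{7}$$

Consider the triples
$$(i,j,k)=(2,1,3),\ (1,3,4),\ (3,4,2),\ (4,2,1).$$
In each, (7) applies to the two pairs containing $j$, and to the two pairs containing $k$. The pair $jk$ of each triple is the pair $ij$ of the next, cyclically.

Equation (7) at $k$ gives $T_i\cap T_j\subseteq T_j\cap T_k$. Going around the cycle shows that these inclusions are equalities. Thus $U_{ij}\cap U_{ik}=T_i$ in each triple.

However, $U_{ij}$ and $U_{ik}$ are not tight. Otherwise $\Gamma(U_{jk})\subseteq\Gamma(U_{ij})\cup\Gamma(U_{ik})$. Equation (7) at $j$ and at $k$ would then give $\Gamma(U_{jk})=T_j\cup T_k$, contradicting its nonempty overflow.

Put $w_{ij}=\Phi(U_{ij})-\Phi(T_i)-\Phi(T_j)$. Applying Lemma 3 at $j$ and at $i$ gives
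$$w_{ij}+w_{jk}=\Phi(T_i\cup T_j\cup T_k)-\Phi(T_i)-\Phi(T_j)-\Phi(T_k)<w_{ij}+w_{ik}.$$
Applying it at $k$ shows that the middle expression also equals $w_{ik}+w_{jk}$. Hence $w_{ij}=w_{ik}>w_{jk}$. The four triples yield $w_{21}>w_{13}>w_{34}>w_{42}>w_{21}$, a contradiction. □

## 7 Conclusion

With seats and auxiliary doctors, the three sufficient conditions of KTY reduce to the first. Their general M♮-concave framework does not, and it in turn does not capture all choice functions satisfying substitutability and the law of aggregate demand.

Our impossibility results concern exact representation at every applicant pool. The examples were built to establish these separations and do not come from an application. We have not minimized the size of the first, and we leave open whether three positions suffice.

# Appendix

## A Proofs

### A.1 Proof of Proposition 1

Call an element *free* if it can be added to every independent set.

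For Condition 1, take $E_x=\{x\}$. For a weighted matroid rank function, also put a private free element of weight zero in each $E_x$. Endowment moves $J$ from $X$ to $B$. For merging, take the direct sum of the two matroids, keep their sets $B$ disjoint, and unite the two sets $E_x$ for each $x\in X$. This covers all matroid-based valuations.

Under Condition 2, $X$ is partitioned into groups $G$, and feasibility is a matroid constraint depending only on the counts $|Y\cap G|$. The payoff of a feasible set is $\sum_GV_G(|Y\cap G|)+\sum_{x\in Y}v(x)$, with each $V_G$ concave. For $x\in G$, take $E_x=\{(x,k):1\le k\le|G|\}$. Make $(x,k)$ a parallel copy of the $k$-th member of $G$, with weight $v(x)+V_G(k)-V_G(k-1)$. An independent selection exists exactly when $Y$ is feasible. By concavity, it is optimal to use the lowest indices in each group.

Under Condition 3, the payoff is $\sum_G f_G(|Y\cap G|)$ subject to $|Y\cap G|\le q_G$, where $G$ ranges over a laminar family and each $f_G$ is concave. Create unit-capacity seats $(G,k)$ for $1\le k\le q_G$, each with an owner in $B$. The elements of the matroid are the following options.

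- An owner may keep her own seat, with weight $M$.
- An owner of a seat of $G$ may take a seat of the parent of $G$. A doctor $x\in X$ may take a seat of the smallest set containing her. Taking $(G',k)$ in either way has weight $M+f_{G'}(k)-f_{G'}(k-1)$.
- If that parent or smallest set does not exist, she has a free option of weight zero instead.

The capacities define a partition matroid. By induction from the minimal sets, at least $|Y\cap G|$ seats of $G$ are taken by nonowners, with equality for all $G$ if every seat is filled. So no selection exists when $Y$ is infeasible. When $Y$ is feasible, all seats can be filled by moving only displaced owners. For large $M$, every optimum fills all seats. By concavity it is optimal for nonowners to take the lowest indices, which gives the required payoff up to a constant. □

### A.2 Proof of Proposition 2

We discretize salaries, as in Crawford and Knoer (1981) and Kelso and Crawford (1982). Take the data of Definition 4. An *assignment* for $S$ is an independent set with at most one element of $E_i$ for each $i\in S\cup B$, and no other elements.

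Add a large constant to all weights belonging to doctors in $B$, and denote the resulting weights by $w$. Since $g(\emptyset)$ is finite, every maximum-weight assignment covers $B$. The members of $S$ it covers therefore form $Ch_g(S)$.

Let $n=|X\cup B|$. Choose $\varepsilon>0$ so that $n\varepsilon$ is smaller than every positive difference between weights of assignments. The market has auxiliary doctors $B$. Doctor $i$ lists the pairs $(e,k)$ with $e\in E_i$, integer $k\ge1$, and $w(e)-k\varepsilon\ge0$, in decreasing order of this utility. Pairs with the same $e$ are parallel copies of $e$. The hospitals rank pairs by decreasing $k$. All ties are broken arbitrarily.

Run DA on $S\cup B$, and let $\mu$ be the resulting assignment. Let $U_i\ge0$ be the utility of doctor $i$, taken to be zero if she is unmatched. Let $P$ be the sum of $k\varepsilon$ over held pairs. Then $w(\mu)=P+\sum_iU_i$.

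Consider any assignment $\mu'$. For $e\in\mu'\cap E_i$, let $k_e$ be the largest integer with $w(e)-k_e\varepsilon>U_i$. Then
$$w(e)\le U_i+k_e\varepsilon+\varepsilon.$$
If $k_e\ge1$, the pair $(e,k_e)$ was offered. These pairs form an independent set, so optimality of the greedy rule gives $\sum_{e\in\mu'}k_e\varepsilon\le P$. Thus $w(\mu')\le w(\mu)+n\varepsilon$. By the choice of $\varepsilon$, $\mu$ has maximum weight. This proves the first assertion.

For the second, let $\mathcal M$ be an extended market with payoff function $g$, and let $\mathcal M'$ be a matroid market representing $Ch_g$. Each contract of $\mathcal M$ is a doctor of $\mathcal M'$. Replace it, within its owner's list, by its own list in $\mathcal M'$. Add the auxiliary doctors of $\mathcal M'$, and use its payoff function.

Run DA in phases. In each phase, postpone every move from one of these sublists to the next until no other proposal is possible. If $Y$ is the set of contracts whose sublists have been entered, the phase ends with exactly the sublists of $Ch_g(Y)$ holding an offer. The phases therefore reproduce the rounds of DA in $\mathcal M$. Since the order of proposals is irrelevant, the same doctors are matched. □

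### A.3 Proof of Lemma 2

Append four further unit columns to the matrix. Then $g(Y)$ is the largest degree of a determinant obtained by completing $Y$ with these columns.

We use the exchange property of Dress and Wenzel (1992). For column bases $D,D'$ and $y\in D\setminus D'$, some $z\in D'\setminus D$ satisfies
$$\deg\det D+\deg\det D'\le\deg\det(D-y+z)+\deg\det(D'-z+y).$$
Apply it to optimal completions of $Y$ and $Z$. If $z\in X$, it gives Definition 1 with that $z$. Otherwise it gives Definition 1 with $\emptyset$. Thus $g$ is M♮-concave, and adding the linear term in (2) preserves this. Distinct independent sets have payoffs with distinct fractional parts, so $f^*$ is unique-selecting.

For large $L$, the choice from $S\cup O$ is a basis of maximum total grade. For every threshold, such a basis contains a maximal independent subset of the available contracts whose grade meets that threshold. This gives property 1.

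For a line $S$, the basis contains exactly two candidates $p,q$, including all seniors of $S$, and two of $o_1,o_2,o_3$. If it omits $o_j$, its determinant is $\pm(q-p)_j$. The degree is uniquely largest when $j$ is the type of $S$. This gives property 2. □

### A.4 Proof of Lemma 3

Tightness depends only on the contracts in the two sets. It thus suffices to define $\Phi$ on subsets of $E$ and put $\Phi(W)=\Phi(W\cap E)$. Let $\Phi_0(W)=f(Ch_f(W))$. Call the left side minus the right side of the inequality in the lemma its *defect*.

First consider $W+x$ and $W+y$, for distinct contracts $x,y\notin W$. Put $Z=Ch_f(W)$ and $V=Ch_f(W+x+y)$, and let $\sigma$ be the defect of $\Phi_0$.

If $x\notin Ch_f(W+x)$, then $x\notin V$, the pair is tight, and $\sigma=0$. The same holds for $y$. Otherwise
$$Ch_f(W+x)=Z-x_0+x,\qquad Ch_f(W+y)=Z-y_0+y,$$
where $x_0,y_0\in Z\cup\{\emptyset\}$. The pair is tight exactly when $x_0\ne y_0$.

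If $x\notin V$, then $\sigma=\Phi_0(W+x)-\Phi_0(W)>0$. If $x\in V$, M♮-concavity gives $z\in(Z\setminus V)\cup\{\emptyset\}$ with
$$f(V)+f(Z)\le f(V-x+z)+f(Z-z+x)\le\Phi_0(W+y)+\Phi_0(W+x).$$
Hence $\sigma\ge0$. By unique selection, equality requires $z=x_0$ and $V-x+x_0=Z-y_0+y$. When $x_0=y_0$, this is possible only in the *exceptional case* $x_0=y_0=\emptyset$ and $V=Z+x+y$.

When $x_0\ne y_0$, apply M♮-concavity to $Ch_f(W+x)$, $Ch_f(W+y)$, and the element $x$. The exchange partner cannot be $y$, since the resulting sets $Z-x_0+y$ and $Z-y_0+x$ are strictly suboptimal in $W+y$ and $W+x$. Any other partner produces a subset of $W$ and a subset of $W+x+y$. Thus $\sigma\le0$, and so $\sigma=0$.

Now put $\Phi(W)=\Phi_0(W)-\varepsilon|Ch_f(W)|^2$. For a tight pair, one of $x,y$ leaves the number of chosen contracts unchanged whether or not the other is present. Its defect remains zero. In the exceptional case the defect becomes $2\varepsilon$. All other defects remain positive for small $\varepsilon>0$. This proves the lemma for pairs of the form $W+x,W+y$.

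For general $W,W'$, order $W\setminus W'$ and $W'\setminus W$. Let $W_{ij}$ consist of $W\cap W'$, the first $i$ elements of the former, and the first $j$ of the latter. The defect of $W,W'$ is the sum of the defects of the pairs $W_{i-1,j},W_{i,j-1}$.

If all these pairs are tight, induction gives
$$\Gamma(W_{ij})=\Gamma(W_{i0})\cup\Gamma(W_{0j})\qquad\text{for all }i,j,$$
so $W,W'$ are tight. Conversely, if $W,W'$ are tight, monotonicity makes every pair $W_{i0},W_{0j}$ tight. This gives the same identity, which makes every pair $W_{i-1,j},W_{i,j-1}$ tight. □
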